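# The critical width of LS-SVR as a Bayesian RBF network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesquita et al. obtain Least Squares Support Vector Regression (LS-SVR) as a limit of maximum a posteriori (MAP) estimates in a Radial Basis Function (RBF) network with fixed centers, as a prior precision tends to zero. We ask what happens to the whole posterior in such a limit when the centers are inferred too. For $M$ hidden units, inputs in $\mathbb R^D$ and the prior given by the LS-SVR objective, we prove that the posterior converges if and only if
$$M<\binom{2D+1}{D}-D .$$
From this critical width on (2, 8, 32, 122, … units), all the centers merge and the weights diverge, whatever the data. The proof determines, in every dimension, when the inverse square root of the Gaussian kernel determinant is integrable.

## 1 Introduction

LS-SVR fits a kernel expansion by penalized least squares [2]. It has long been related to Gaussian processes (GPs) and to finite networks with Gaussian weights [3, 4]. Mesquita, Freitas, Gomes and Mattos [1] added a direct link to Bayesian RBF networks. Their model has one hidden unit at each training input, and its MAP estimate tends to the LS-SVR solution as a precision $\epsilon$ tends to zero. They remark that the centers could also receive a prior, and they propose full Bayesian inference as future work.

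Priors on centers are common in Bayesian RBF networks [5], and nearly collinear hidden units are known to threaten the propriety of a posterior [6]. Here we ask whether the limit $\epsilon\to0$ still gives a probability distribution once the centers are free. The question reduces to the finiteness of
$$\int \det\big[k(z_i,z_j)\big]_{i,j\le M}^{-1/2}\,dz_1\cdots dz_M \tag{1}$$
over a bounded region, where $k$ is the Gaussian kernel.

Related problems appear in several fields. The behavior of the determinant when a fixed configuration shrinks is described in [7], but (1) requires control of all configurations at once. Up to a constant, (1) is also the $M$-th moment of the local time of a GP [8]. For smooth fields, the first two moments are studied in [9]. Negative powers of multivariate Vandermonde determinants define Gibbs stability in Kähler geometry [10], and sharp average bounds for sublevel sets of bivariate polynomials are obtained in [11].

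The closest result we know is due to Scala [12], who studies the complex analogue of (1) for $D=2$. His results give finiteness for $M\le5$, partly by computer algebra, and divergence for $M\ge8$. He conjectures finiteness for $M\le7$.

We show that (1) is finite exactly when $M<\binom{2D+1}{D}-D$, for every $D$. Divergence follows from the same cluster count as in [12]. The main work is the converse. We first set up notation, then prove the result, and finish with its limitations and some examples.

## 2 Preliminaries

Throughout, $\mathcal X\subset\mathbb R^D$ is compact and convex with nonempty interior, and
$$n=\binom{2D+1}{D},\qquad M_D=n-D .$$
The number $n$ is the dimension of the space of polynomials of degree at most $D+1$ in $D$ variables.

### 2.1 LS-SVR in a nutshell

Let $k(x,x')=\exp(-c^2\|x-x'\|^2)$, with reproducing kernel Hilbert space $\mathcal H$. Write $\Omega_z$ for the kernel matrix of a list of points $z$. Given $\gamma>0$ and $N\geq1$ pairs $(x_j,y_j)\in\mathcal X\times\mathbb R$, the LS-SVR predictor $f_{\rm LS}=h_{\rm LS}+b_{\rm LS}$ minimizes
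$$E(h,b)=\frac12\|h\|_{\mathcal H}^2+\frac\gamma2\sum_{j=1}^N\big(y_j-h(x_j)-b\big)^2 .$$
It has the form $\sum_j\alpha_jk(\cdot,x_j)+b$, where
$$\mathbf 1^\top\alpha=0,\qquad(\Omega_x+\gamma^{-1}I)\alpha+b\mathbf 1=y. \tag{2}$$

### 2.2 RBF networks in a nutshell

A network with $M$ units has parameters $\theta=(z,\alpha,b)\in\mathcal X^M\times\mathbb R^M\times\mathbb R$. Its output is $f_\theta=h+b$, with $h=\sum_i\alpha_ik(\cdot,z_i)$ and $\|h\|^2_{\mathcal H}=\alpha^\top\Omega_z\alpha$. We write $E(\theta)$ for $E(h,b)$.

Let $Q_z=\Omega_z+\epsilon I$ with $0\le\epsilon\le1$. Let $V_z$ be the $M\times n$ matrix of the monomials of degree at most $D+1$, evaluated at the centers. Constants in $\lesssim$ and $\asymp$ never depend on $z$ or $\epsilon$.

**Lemma 1.** *For distinct centers in $\mathcal X$:*

1. *$\det\Omega_z\gtrsim\det(V_zV_z^\top)$.*
2. *If the set of centers has diameter at most $\delta\le1$, then $(\det\Omega_z)^{1/2}\lesssim\delta^{(D+1)M-n}$, uniformly in $\delta$.*
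3. *If the centers split into groups $z',z''$ at distance at least $\delta$, then $\det Q_z\gtrsim_\delta\det Q_{z'}\det Q_{z''}$.*
4. *$\mathbf 1^\top Q_z^{-1}\mathbf 1\asymp1$.*

*Proof.* We first show that
$$(\alpha^\top\Omega_z\alpha)^{1/2}\asymp\sup\Big\{\sum_i\alpha_i\phi(z_i):\ \phi\text{ smooth},\ \|\phi\|_{C^{M+D}(\mathcal X)}\le1\Big\}. \tag{3}$$
The left side is the same supremum over the unit ball of $\mathcal H$. That ball is bounded in $C^{M+D}$, which gives one inequality.

For the other we use Kergin interpolation [15], as in [13]. It matches a function at any $M$ points of $\mathcal X$ by a polynomial of degree less than $M$, with coefficients bounded by a constant times the function's $C^{M-1}$ norm. Let $P$ be this interpolant of $e^{c^2\|x\|^2}\phi$. Then $e^{-c^2\|x\|^2}P$ agrees with $\phi$ at the centers and has bounded norm in $\mathcal H$. This proves (3).

Taking monomials for $\phi$ gives item 1. Taking $\phi=1$ gives the upper bound in item 4, and the lower bound holds because $\|Q_z\|\le M+1$. Multiplying $\phi$ by a smooth cutoff gives $Q_z\gtrsim_\delta Q_{z'}\oplus Q_{z''}$ as quadratic forms, hence item 3.

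For item 2, let $1\le j\le D+1$. If $\alpha$ annihilates the polynomials of degree less than $j$, Taylor's formula bounds (3) by $O(\delta^j\|\alpha\|)$. So at least $M-\binom{D+j-1}{D}$ eigenvalues of $\Omega_z$ are $O(\delta^{2j})$. All eigenvalues are at most $M$, and $\sum_{j=1}^{D+1}\binom{D+j-1}{D}=n$. ∎

### 2.3 Orders of vanishing in a nutshell

A *family* is a quotient of real-analytic functions of parameters $v$, ranging in an open box, and of a variable $\tau$ near $0$. We do not count $\tau$ as a parameter, and we omit it from the notation. The *order* $\operatorname{ord}$ of a family is its order of vanishing along $\tau=0$. The families of order at least $0$ form a discrete valuation ring $\mathcal O$, so matrices over $\mathcal O$ have Smith normal forms.

We shrink the box freely. This preserves orders, and it makes any finitely many nonzero families equal to powers of $\tau$ times nonvanishing analytic functions. Differentiation in a parameter does not lower orders. Orders are preserved by adding parameters, and by analytic changes $v\mapsto v'(v,\tau)$ that are invertible at $\tau=0$.

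A *lattice* is a finitely generated $\mathcal O$-module of full rank. For lattices $\Lambda'\subset\Lambda$, the index $[\Lambda:\Lambda']$ is the length of $\Lambda/\Lambda'$. It equals the order of the determinant of a basis of $\Lambda'$ expressed in a basis of $\Lambda$.

For $\Theta\in\mathcal O^q$ and a group of parameters $u$, let $\operatorname{ind}_u\Theta$ be the least order of a $q\times q$ minor of $\partial\Theta/\partial u$. This is the index in $\mathcal O^q$ of the span of the columns. Informally, $\Theta$ sweeps out a volume $\tau^{\operatorname{ind}_u\Theta}$ as $u$ varies.

**Straightening.** If the Jacobian of $\Theta_1,\dots,\Theta_q$ has rank $q$, a change of parameters achieves
$$\Theta_i=\phi_i(v_1,\dots,v_{i-1})+\tau^{m_i}v_i\qquad(1\le i\le q).$$
Indeed, suppose this holds below $i$. Let $m_i$ be the least order of $\partial\Theta_i/\partial v_j$ over $j\ge i$, and relabel so that $j=i$ attains it. Let $\phi_i$ be $\Theta_i$ with $v_i,v_{i+1},\dots$ frozen. Then $\tau^{-m_i}(\Theta_i-\phi_i)$ is analytic and can replace $v_i$.

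**Leading terms.** We order monomials lexicographically, comparing the exponent of the last variable first. For an exponent vector $a$, let $r(a)$ be the largest $i$ with $a_i>0$, and let $r(0)=0$. Over the $n$ monomials of degree at most $D+1$,
$$\sum_a a_i=n,\qquad \#\{a:r(a)=i\}=n_i:=\binom{D+i}{i}\qquad(1\le i\le D).$$
For a lattice $\Lambda$ of such polynomials, let $m_a(\Lambda)$ be the least order of the leading coefficient among elements with leading exponent $a$. Elements attaining these minima form a triangular basis, whose determinant has order $\sum_am_a(\Lambda)$. We write $\mathcal P$ for the lattice of polynomials with coefficients in $\mathcal O$.

## 3 Main result

The prior of [1] is built from the training inputs and outputs, so it does not extend directly to free centers. We read the prior off the LS-SVR objective instead. The Corollary below shows in what sense this choice is forced.

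**Definition (Bayesian $\epsilon$-LS-SVR with free centers).** For $\epsilon>0$, this is the network with independent observations $y_j\sim\mathcal N(f_\theta(x_j),1)$ and prior density proportional to
$$p_\epsilon(\theta)=\exp\Big\{-\frac1{2\gamma}\big(\alpha^\top\Omega_z\alpha+\epsilon\|\alpha\|^2+\epsilon b^2\big)\Big\}$$
on $\mathcal X^M\times\mathbb R^M\times\mathbb R$. For $\epsilon\ge0$, we write $q_\epsilon$ for $p_\epsilon$ times the likelihood.

For $\epsilon>0$ the prior is proper and does not involve the data. At $\epsilon=0$ we have $q_0\propto e^{-E/\gamma}$.

We need three more lemmas. The first limits how small a basis of polynomials can be on a set that is not close to a hyperplane. It adapts Castelnuovo's general position argument to sums of vanishing orders of the kind used in [16].

**Lemma 2.** *Let $X(s,u)\in\mathcal O^D$, and let $J=\partial X/\partial u$ have rank $D$ and Smith exponents $w_1\le\dots\le w_D$. Suppose that, for generic $s$ and $\tau=0$, the image of $u\mapsto X$ lies in no affine hyperplane. Let $g_1,\dots,g_n$ be linearly independent polynomials of degree at most $D+1$ whose coefficients are families in $s$. Then*
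$$\sum_j\operatorname{ord}g_j(X)\le\operatorname{ord}\det(g_1,\dots,g_n)+\sum_{i=1}^D(n-n_i-D+1)\,w_i ,$$
*where the determinant is that of the coefficient matrix.*

*Proof.* Multiplying by powers of $\tau$, we may assume that every $g_j(X)$ has order $0$.

Introduce independent copies $u^0,\dots,u^D$ of $u$, and put $P_i=X(s,u^i)$. These points are affinely independent modulo $\tau$. Let $\lambda_0,\dots,\lambda_D$ be their barycentric coordinates. The monomials $\lambda^a$ of degree exactly $D+1$ then form a basis of $\mathcal P$.

In these monomials, choose a triangular basis of the $\mathcal O$-span of the $g_j$, with coefficients independent of $u$. Let $\kappa_a$ be its leading coefficients, so that $\sum_a\operatorname{ord}\kappa_a=\operatorname{ord}\det(g_1,\dots,g_n)$. For each basis element $g$, all Taylor coefficients of $u\mapsto g(X)$ at each $u^r$ lie in $\mathcal O$.

*General position.* Fix $r$ and consider the row vectors $\ell_i=d\lambda_i\,J(s,u^r)$. We claim that, for any $j$ of the rows with $i\ne r$,
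$$\text{the least order of a } j\times j\text{ minor is } w_1+\dots+w_j. \tag{4}$$
Write $J(s,u^r)=R\,\mathrm{diag}(\tau^{w_i})R'$, with $R,R'$ over $\mathcal O$ and of rank $D$ modulo $\tau$. It suffices to show that the chosen $d\lambda_i$ are independent, modulo $\tau$, on the span $W$ of the first $j$ columns of $R$. Their common kernel is spanned by the $D-j$ vectors $P_l-P_r$ with $l\ne r$ not chosen. Each $P_l$ has its own parameters and is confined to no hyperplane. So these vectors generically span a complement of $W$, which proves (4).

*A bound for every monomial.* Let $g$ have leading term $\kappa_a\lambda^a$, and put $r=r(a)$. Then
$$g=\lambda_r^{a_r}\,\bar g(\lambda_0,\dots,\lambda_{r-1})+\text{terms of higher degree in }\lambda_0,\dots,\lambda_{r-1}.$$
At $u=u^r+\eta$, the Taylor term of $g(X)$ of degree $D+1-a_r$ is therefore $\bar g(\ell_0\eta,\dots,\ell_{r-1}\eta)$.

By (4), a linear change of $\eta$ that is invertible over $\mathcal O$ makes $\ell_0,\dots,\ell_{r-1}$ lower triangular, with diagonal $\tau^{w_1},\dots,\tau^{w_r}$. The leading coefficient in $\eta$ is then $\kappa_a\prod_{i<r}\tau^{a_iw_{i+1}}$. Hence
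$$\operatorname{ord}\kappa_a\ge-\sum_{i<r(a)}a_iw_{i+1}. \tag{5}$$
When we sum over $a$, the coefficient of $-w_i$ is
$$\sum_{r(a)\ge i}a_{i-1}=n-\frac{D+1}{i}\binom{D+i}{i-1}=n-n_i .$$

*A better bound for $D$ monomials.* For $\lambda^a=\lambda_{i-1}^D\lambda_i$, the bound (5) is $-Dw_i$. Expand at $u^{i-1}$ instead. The constant term shows that the coefficient of $\lambda_{i-1}^{D+1}$ in $g$ lies in $\mathcal O$. The linear term then shows that $\kappa_a\ell_i$, plus some combination of $\ell_0,\dots,\ell_{i-2}$, has entries in $\mathcal O$.

Adjoining this row to $\ell_0,\dots,\ell_{i-2}$ and using (4), we get
$$\operatorname{ord}\kappa_a+w_1+\dots+w_i\ge w_1+\dots+w_{i-1}.$$
This improves (5) by $(D-1)w_i$ for each $i=1,\dots,D$, and the lemma follows. ∎

The next lemma is the central estimate. Informally, suppose that each polynomial in a set of volume $\tau^C$ is of size $\tau^t$ on some region of volume $\tau^A$. Then $C\ge M_D(t-A)$. The difficulty is that the region moves with the polynomial. We handle this by differentiating along the family, an idea of Ein, Küchle and Lazarsfeld [17], and we use a minimal counterexample to reduce the loss in each derivative.

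**Lemma 3.** *Let $F(s)\in\mathcal P$ and $Z(s,u)\in\mathcal O^D$, with $C=\operatorname{ind}_sF$ and $A=\operatorname{ind}_uZ$ finite. If $t$ is an integer and $\operatorname{ord}F(Z)\ge t$, then*
$$C\ge M_D\,(t-A).$$

*Proof.* Suppose not. Among all counterexamples, with any numbers of parameters, take one with the least $A$.

*Step 1: rescaling.* Consider affine functions on $\mathbb R^D$ whose coefficients are families in $s$. Let $\mathcal L_0$ consist of those with coefficients in $\mathcal O$, and $\mathcal L$ of those whose value at $Z$ lies in $\mathcal O$. Differentiation in $u$ and Cramer's rule give $\tau^A\mathcal L\subset\mathcal L_0\subset\mathcal L$.

Apply the Smith form modulo constants. We obtain a basis $1,\xi_1,\dots,\xi_D$ of $\mathcal L$ and integers $\mu_1\ge\dots\ge\mu_D\ge0$ such that $1,\tau^{\mu_1}\xi_1,\dots,\tau^{\mu_D}\xi_D$ is a basis of $\mathcal L_0$. Put $\xi_0=1$ and $\mu_0=0$.

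The family $X=(\xi_1(Z),\dots,\xi_D(Z))$ satisfies the hypothesis of Lemma 2. Otherwise there would be a nontrivial relation $\sum_j e_j\xi_j(Z)\equiv0\pmod\tau$, with the $e_j$ meromorphic in $s$ and independent of $\tau$. Then $\tau^{-1}\sum_je_j\xi_j$ would lie in $\mathcal L$, which is impossible for a basis.

Let $w_1\le\dots\le w_D$ be the Smith exponents of $J=\partial X/\partial u$, and put $w_0=0$. Writing $|\cdot|$ for the sum of the entries, we have
$$A=|\mu|+|w| .$$

*Step 2: the cost of rescaling.* Let $\partial$ be an $\mathcal O$-combination of the $\partial/\partial s_j$, with coefficients independent of $u$. It acts on polynomials through their coefficients in the original variables. It preserves $\mathcal L_0$, so
$$\partial\xi_i=\sum_{j=0}^D\beta_{ij}\xi_j,\qquad\operatorname{ord}\beta_{ij}\ge\mu_j-\mu_i .$$
Call $\partial$ *admissible* if all $\beta_{ij}$ lie in $\mathcal O$. The admissible $\partial$ form a submodule of index at most
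$$e=|\mu|+\sum_{1\le i<j\le D}(\mu_i-\mu_j).$$
So the lattice $\Lambda=\{\partial F:\partial\text{ admissible}\}$ satisfies
$$[\mathcal P:\Lambda]\le C+e. \tag{6}$$

Now replace $\xi$ by $\sigma(\xi)$, and $X$ by $\sigma(X)$, where $\sigma$ is an affine map near the identity whose entries are appended to $s$. This changes neither $C$, $A$, $w$ nor the hypothesis of Lemma 2. Write $F=G(\xi)$. Let $\Lambda_G$ be the span of the $\partial G/\partial s_j$, obtained by differentiating the coefficients of $G$. From now on, leading terms refer to the variables $\xi$. We have three facts.

(a) *For each $r$, the first $r$ rows of $J$ have Smith exponents $w_1,\dots,w_r$.* Write the old Jacobian as $R\,\mathrm{diag}(\tau^{w_i})R'$, and let $T$ be the linear part of $\sigma$. The leading principal minors of $TR$ are units, since $T$ is generic. So for each $j$, the first $j$ rows have a minor of the least possible order $w_1+\dots+w_j$.

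(b) *$\Lambda\subset\Lambda_G$.* To an admissible $\partial$ we can add an $\mathcal O$-combination of derivatives in the entries of $\sigma$ so that the sum kills the new $\xi$. The addition does not change $\partial F$, and the sum acts on $F$ through the coefficients of $G$.

(c) *$m_a(\mathcal P)=a\cdot\mu$.* Factor $T=T_-T_+$, with $T_-$ lower unitriangular and $T_+$ upper triangular. Let $\zeta$ be $T_+$ applied to the old $\xi$. Since $\mu$ is nonincreasing, $1$ and the $\tau^{\mu_i}\zeta_i$ form a basis of $\mathcal L_0$. Each $\zeta_i$ has the new $\xi_i$ as its leading term. So the $\tau^{a\cdot\mu}\zeta^a$ form a triangular basis of $\mathcal P$.

*Step 3: using minimality.* By (b), the Jacobian of the coefficients of $G$ has rank $n$. Straighten these coefficients in decreasing order of monomials, and call the resulting parameters $s_a$. The polynomials $g_a=\partial G/\partial s_a$ form a basis of $\Lambda_G$ with leading terms $\tau^{m_a}\xi^a$. We claim that
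$$\operatorname{ord}g_a(X)\ge t-w_{r(a)}. \tag{7}$$

Suppose this fails for some $a$. Put $r=r(a)$ and $m=t-1-\operatorname{ord}g_a(X)$, so that $m\ge w_r$. By (a), the columns of the first $r$ rows of $J$ span a lattice containing $\tau^m\mathcal O^r$. Hence there is a vector $\rho$ over $\mathcal O$ such that the vector field
$$Y=\tau^m\frac{\partial}{\partial s_a}-\rho\cdot\frac{\partial}{\partial u}$$
kills $X_1,\dots,X_r$. After shrinking the box, $Y$ is analytic. Let a prime denote composition with its flow at time $\eta$, where $\eta$ is a new parameter near $0$. This composition does not lower orders.

The flow changes $s$ only through $s_a$, so $G'-G$ involves only the variables $\xi_1,\dots,\xi_r$. Also $X_i'=X_i$ for $i\le r$. Therefore
$$\frac{\partial}{\partial\eta}\big[(G'-G)(X')\big]=\tau^m\big(g_a(X)\big)' .$$
The right side has order at least $t-1$, and the bracket vanishes at $\eta=0$. Since $G'(X')=(G(X))'$ has order at least $t$, we get
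$$\operatorname{ord}G(X')\ge t-1 .$$

At $\eta=0$, the Jacobian of $X'$ in $(u,\eta)$ is $[\,J,\ YX\,]$. The entries of $\nabla G(X)J=\partial(G(X))/\partial u$ have order at least $t$. In contrast,
$$\nabla G(X)\,YX=Y\big(G(X)\big)-\tau^mg_a(X)$$
has order exactly $t-1$. So $YX$ is not in the $\mathcal O$-span of the columns of $J$. Setting $\eta=0$ cannot lower the order of a minor, so $\operatorname{ind}_{u,\eta}X'<|w|$.

Define $Z'$ by $\xi(Z')=X'$, with $\xi$ taken at the unmoved $s$. Then $Z'\in\mathcal O^D$, because $\mathcal L_0\subset\mathcal L$. Moreover $\operatorname{ind}_{u,\eta}Z'\le A-1$ and $\operatorname{ord}F(Z')\ge t-1$. Thus $(F,Z',t-1)$ is a counterexample with smaller $A$. This contradiction proves (7).

*Step 4: counting.* Let $B$ be the set of exponents of the $D$ monomials $\xi_1^D\xi_i$, $1\le i\le D$. Apply Lemma 2 to the $g_a$ with $a\notin B$, together with the monomials $\xi^a$ with $a\in B$. By (7),
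$$M_Dt-\sum_{i=1}^D(n_i-1)w_i\le\sum_{a\notin B}m_a+\sum_{i=1}^D(n-n_i-D+1)w_i .$$
That is, $\sum_{a\notin B}m_a\ge M_D(t-|w|)$.

By (c), $[\mathcal P:\Lambda]=\sum_a\big(m_a(\Lambda)-a\cdot\mu\big)$, and every term is nonnegative. By (b), $m_a(\Lambda)\ge m_a$. Dropping the terms with $a\in B$ and using (6), we obtain
$$C+e\ge\sum_{a\notin B}(m_a-a\cdot\mu)\ge M_D(t-|w|)-n|\mu|+D^2\mu_1+|\mu| .$$
Substituting $e$ and $A=|\mu|+|w|$ gives
$$C-M_D(t-A)\ge D\sum_{j=1}^D(\mu_1-\mu_j)-\sum_{1\le i<j\le D}(\mu_i-\mu_j)\ge0 .$$
So we did not have a counterexample. ∎

We now pass from a determinant to pairs consisting of a configuration and a polynomial that is small on it. This incidence construction is standard for determinantal singularities (see [18]).

**Lemma 4.** *If $M<M_D$, then $\det(V_zV_z^\top)^{-1/2}$ is locally integrable on $(\mathbb R^D)^M$.*

*Proof.* For $D=1$ we have $M=1$, and the determinant is at least $1$. Let $D\ge2$, and suppose that integrability fails near some point.

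The polynomial $\det(V_zV_z^\top)$ is nonzero because $M\le n$. We use Hironaka's theorem in the form of [19, Theorem 2.3]. It gives a proper analytic map onto a neighborhood of the point that is an isomorphism away from the zeros of the polynomial. In suitable local coordinates, the polynomial and the Jacobian determinant of the map become $\prod_i v_i^{\kappa_i}$ and $\prod_i v_i^{\nu_i}$, up to nonvanishing factors.

Divergence means that, after relabeling, $\kappa_1/2\ge\nu_1+1$ in some chart. Replace $v_1$ by $\tau v_1$. We get a family $z$ with $DM$ parameters and Jacobian determinant of order $\nu_1+1$. Let $t$ be the least order of a maximal minor of $V_z$. By the Cauchy–Binet formula, $2t=\kappa_1$. Thus $t\ge\nu_1+1\ge1$.

The $M$ Smith exponents of $V_z$ are nonnegative and sum to $t$. So the lattice
$$\{F\in\mathcal P:\operatorname{ord}F(z_i)\ge t\text{ for all }i\}$$
has index $(M-1)t$ in $\mathcal P$. Let $F$ be a combination of a basis of this lattice, with $n$ new parameters as coefficients. The Jacobian determinant of $(F,z_1,\dots,z_M)$ then has order at most $Mt$.

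Straighten this list. We get $F=F(s)$ and $z_i=z_i(s,u_1,\dots,u_i)$, where each $u_i$ is a group of $D$ parameters. With $C=\operatorname{ind}_sF$ and $A_i=\operatorname{ind}_{u_i}z_i$,
$$C+\sum_iA_i\le Mt. \tag{8}$$
Lemma 3, with $(s,u_1,\dots,u_{i-1})$ in the role of $s$, gives $C\ge M_D(t-A_i)$ for each $i$. Summing and using (8), we find $MC\ge M_DC$. Hence $C=0$. Then every $A_i\ge t$, and (8) forces $A_i=t$.

It remains to exclude this case. Since $C=0$, the reduction $f$ of $F$ modulo $\tau$ ranges over an open set of polynomials. For generic $s$, it is therefore irreducible of degree $D+1$, with a nonsingular zero set. It vanishes at the reduction of each $z_i$, so $\nabla F(z_i)$ is nonzero modulo $\tau$.

The columns of $\partial z_i/\partial u_i$ lie in the lattice $\{\rho\in\mathcal O^D:\operatorname{ord}\nabla F(z_i)\rho\ge t\}$, which has index $t$. As $A_i=t$, they span it, and so they have rank $D-1$ modulo $\tau$. Thus, as $u_i$ alone varies, the reduction of $z_i$ covers an open piece of $\{f=0\}$.

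A polynomial of degree at most $D+1$ that vanishes on such a piece is a scalar multiple of $f$. So, as $u_i$ varies, the reductions of the $i$-th row of $V_z$ span a space of dimension $n-1\ge M$. By induction on $i$, the rows of $V_z$ are generically independent modulo $\tau$. This means $t=0$, a contradiction. ∎

We can now describe the limit of the posterior.

**Theorem.** *Fix any dataset, and let $\epsilon\to0$ in the Bayesian $\epsilon$-LS-SVR with $M$ free centers.*

1. *If $M<M_D$, then $q_0$ is integrable, and the posterior converges in total variation to $q_0/\int q_0$.*
2. *If $M\ge M_D$, then $q_0$ is not integrable, and for every $\delta>0$,*
$$\Pr\Big(\max_{i,j}\|z_i-z_j\|\le\delta\ \text{ and }\ \|\alpha\|\ge1/\delta\ \Big|\ \text{data}\Big)\longrightarrow1 .$$
3. *In both cases, if $M\ge N$, the MAP predictions converge uniformly to $f_{\rm LS}$.*

*The same statements hold if the weights are restricted to the hyperplane $\mathbf 1^\top\alpha=0$.*

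*Proof.* We first show that
$$\int q_\epsilon(z,\alpha,b)\,d\alpha\,db\asymp(\det Q_z)^{-1/2}. \tag{9}$$
For the upper bound, discard $\epsilon b^2$, bound the integral of the likelihood over $b$ by a constant, and integrate over $\alpha$. For the lower bound, restrict to $\alpha^\top Q_z\alpha\le1$ and $|b|\le1$, where $|f_\theta|\le2$. On the hyperplane, the same argument gives $(\det Q_z\cdot\mathbf 1^\top Q_z^{-1}\mathbf 1)^{-1/2}$, which is equivalent by Lemma 1(4). Put
$$I_m(\epsilon)=\int_{\mathcal X^m}(\det Q_z)^{-1/2}\,dz .$$

If $M<M_D$, then $I_M(0)<\infty$ by Lemma 1(1) and Lemma 4. Since $q_\epsilon$ increases to $q_0$, statement 1 follows.

Let $M\ge M_D$. For small $\delta$, the configurations with diameter in $(\delta/2,\delta]$ have volume $\gtrsim\delta^{D(M-1)}$. By Lemma 1(2), they contribute $\gtrsim\delta^{M_D-M}\ge1$ to $I_M(0)$. Summing over dyadic $\delta$ gives $I_M(0)=\infty$. Hence $I_M(\epsilon)\to\infty$. The $q_\epsilon$-mass of any set on which $\alpha$ is bounded stays bounded, so $\|\alpha\|\to\infty$ in posterior probability.

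To see that all the centers merge, let $\Gamma$ be the centered GP with covariance $k$, and let
$$L_\epsilon=\epsilon^{-1/2}\int_{\mathcal X}e^{-\Gamma(x)^2/(2\epsilon)}\,dx .$$
A Gaussian integral gives $I_m(\epsilon)=\mathbb E L_\epsilon^m$. Since $I_1(\epsilon)$ is bounded, Hölder's inequality yields
$$I_m(\epsilon)\lesssim I_M(\epsilon)^{(m-1)/(M-1)}\qquad(1\le m\le M).$$
A configuration of diameter greater than $\delta$ splits into two nonempty groups at distance at least $\delta/M$. By (9) and Lemma 1(3), the posterior probability of such configurations is
$$\lesssim_\delta\ \frac1{I_M(\epsilon)}\sum_{m=1}^{M-1}I_m(\epsilon)I_{M-m}(\epsilon)\ \lesssim\ I_M(\epsilon)^{-1/(M-1)}\longrightarrow0 .$$
This proves statement 2.

If $M\ge N$, the network can represent $f_{\rm LS}$ with $\mathbf 1^\top\alpha=0$. So any MAP estimate satisfies $E(\theta)\le\min E+O(\epsilon)$. Statement 3 follows from the identity
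$$E(\theta)-\min E=\frac12\|h-h_{\rm LS}\|_{\mathcal H}^2+\frac\gamma2\sum_j\big(f_\theta(x_j)-f_{\rm LS}(x_j)\big)^2 .\qquad∎$$

On the parameter set of LS-SVR itself, no other prior avoids the threshold.

**Corollary.** *Let $\mathcal S$ be the set of networks with $N$ distinct centers in the interior of $\mathcal X$ and $\mathbf 1^\top\alpha=0$. Let $p$ be a positive, possibly improper, prior density on $\mathcal S$. Suppose that, for every dataset with $N$ distinct interior inputs, the solution $(x,\alpha,b)$ of (2) is a MAP estimate. Then $p/p_0$ is locally constant. In particular, the posterior is proper if and only if $N<M_D$.*

*Proof.* By (2), every $\theta=(z,\alpha,b)\in\mathcal S$ is the LS-SVR solution for the inputs $z$ and outputs $(\Omega_z+\gamma^{-1}I)\alpha+b\mathbf 1$. Let $E_\theta$ be the objective for that dataset, and put $\psi=\log(p/p_0)$. The MAP property gives
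$$\psi(\theta')-\psi(\theta)\le\gamma^{-1}\big(E_\theta(\theta')-E_\theta(\theta)\big)=O(\|\theta'-\theta\|^2).$$
The last bound is locally uniform, because $E_\theta(\theta')$ is smooth in both arguments and minimal at $\theta'=\theta$. Exchanging $\theta$ and $\theta'$ shows that $\psi$ has derivative zero. Since $\mathcal S$ has finitely many components, the Theorem applies. ∎

## 4 Discussion and Limitations

The mode and the posterior behave differently. Convergence of the mode, which is the property established in [1], holds at every width $M\ge N$. Yet from $M_D$ units on, almost all posterior mass lies on networks whose centers nearly coincide. The threshold does not depend on the data, the region $\mathcal X$, the kernel scale or $\gamma$.

Our prior differs from that of [1]. The latter has a mean that depends on $y$. Its precision matrix also has the leading minor $\epsilon(1+\gamma^{-1})^2-\gamma^{-2}$, so it is indefinite once $\epsilon<(1+\gamma)^{-2}$. In our model the prior is proper for every $\epsilon>0$, and the obstruction comes from the centers alone.

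The proof also gives a statement about GPs. The variable $L_\epsilon/\sqrt{2\pi}$ is the usual approximation to the local time of $\Gamma$ at level zero. Its $M$-th moment stays bounded exactly when $M<M_D$. By contrast, the surface area of the same zero set has finite moments of all orders [13, 14].

The result has three limitations. First, MAP estimates depend on the parametrization, and the Corollary concerns densities in $(z,\alpha,b)$ on $\mathcal S$ only. Second, propriety can be restored by changing the mode. For example, one can draw the centers uniformly and then draw $\alpha\sim\mathcal N(0,\gamma\Omega_z^{-1})$, which adds the repulsion $-\frac\gamma2\log\det\Omega_z$ to the objective. Third, we have not determined the exact speed at which the centers merge.

## 5 Illustrative examples

The following examples are computed by hand.

### 5.1 The critical widths

| $D$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
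|---|---|---|---|---|---|---|---|---|
| $M_D$ | 2 | 8 | 32 | 122 | 457 | 1710 | 6428 | 24302 |

Asymptotically, $M_D\sim2\cdot4^D/\sqrt{\pi D}$. The univariate sinc experiment of [1] uses 1200 units. With free centers, a network of that width collapses in dimensions up to 5 and has a proper limit from dimension 6 on.

### 5.2 Small networks

For two centers at distance $d$,
$$\det Q_z=(1+\epsilon)^2-e^{-2c^2d^2}\asymp\epsilon+d^2 .$$
On the line, this gives $I_2(\epsilon)\asymp\log(1/\epsilon)$. So the probability that the centers stay a small fixed distance apart decays like $1/\log(1/\epsilon)$.

In the plane, the lowest monomial degrees are $0,1,1,2,2,2,3,3$. A generic round cluster of seven centers with radius $\delta$ has $(\det\Omega_z)^{1/2}\asymp\delta^{11}$, and such clusters occupy volume $\delta^{12}$. For eight centers both exponents equal 14, which causes the divergence.

Round clusters are not always the most singular ones. For three centers in the plane, they give volume $\delta^4$ against $(\det\Omega_z)^{1/2}\asymp\delta^2$, a ratio of exponents equal to 2. Three centers within $\delta^2$ of a segment of length $\delta$ give $\delta^5$ against $\delta^3$, a ratio of only $5/3$. Lemma 3 ensures that no shape brings this ratio down to 1 before the critical width.

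## 6 Conclusion

We have determined when the Bayesian reading of LS-SVR survives a prior on the centers. The limiting posterior exists precisely for networks with fewer than $\binom{2D+1}{D}-D$ hidden units. At that width and beyond, all the centers merge, even when the MAP predictions still tend to those of LS-SVR.

Natural next steps are to find the size and shape of the merging cluster as functions of $\epsilon$, the limiting predictive distribution above the threshold, and the critical width for kernels of finite smoothness.

## References

1. D. P. P. Mesquita, L. A. Freitas, J. P. P. Gomes, C. L. C. Mattos. LS-SVR as a Bayesian RBF network. arXiv:1905.00332.
2. J. A. K. Suykens, T. Van Gestel, J. De Brabanter, B. De Moor, J. Vandewalle. *Least Squares Support Vector Machines*. World Scientific, 2002.
3. C. E. Rasmussen, C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
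4. L. Martino, J. Read. A joint introduction to Gaussian processes and relevance vector machines with connections to Kalman filtering and other kernel smoothers. arXiv:2009.09217.
5. B. Coker, M. F. Pradier, F. Doshi-Velez. Towards expressive priors for Bayesian neural networks: Poisson process radial basis function networks. arXiv:1912.05779.
6. H. K. H. Lee. A noninformative prior for neural networks. *Machine Learning* 50, 2003.
7. S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.* 42, 2021.
8. D. Geman, J. Horowitz. Occupation densities. *Ann. Probab.* 8, 1980.
9. F. Oravecz, Z. Rudnick, I. Wigman. The Leray measure of nodal sets for random eigenfunctions on the torus. arXiv:math-ph/0609072.
10. R. Andreasson, R. J. Berman, L. Svensson. Gibbs polystability of Fano manifolds, stability thresholds and symmetry breaking. arXiv:2511.16173.
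11. S. Basu, S. Guo, R. Zhang, P. Zorin-Kranich. A stationary set method for estimating oscillatory integrals. arXiv:2103.08844.
12. L. Scala. Singularities of the isospectral Hilbert scheme. arXiv:1510.03071.
13. L. Gass, M. Stecconi. The number of critical points of a Gaussian field: finiteness of moments. arXiv:2305.17586.
14. M. Ancona, T. Letendre. Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields. arXiv:2307.10659.
15. C. A. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* 10, 1980.
16. K. Fujita, Y. Odaka. On the K-stability of Fano varieties and anticanonical divisors. *Tohoku Math. J.* 70, 2018.
17. L. Ein, O. Küchle, R. Lazarsfeld. Local positivity of ample line bundles. *J. Differential Geom.* 42, 1995.
18. D. Bath, M. Mustaţă. On singularities of determinantal hypersurfaces. arXiv:2601.22072.
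19. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
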